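\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\tn}[1]{|\!|\!|{#1}|\!|\!|}
\newcommand{\vuo}{\mathbin{\mbox{\footnotesize$\square$}}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\MM}{\boldsymbol M}
\newcommand{\CC}{\boldsymbol C}
\newcommand{\xx}{\mathsf x}
\newcommand{\yy}{\mathsf y}
\newcommand{\uu}{\mathsf u}
\newcommand{\sss}{\mathsf s}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sri}{sri}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
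\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\title{A short convergence proof for the primal-dual\\ shadow Douglas--Rachford algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of V\~u and V\~u for the primal-dual shadow Douglas--Rachford algorithm. If the dual step is measured before its correction, the descent estimate follows from one monotonicity inequality and one identity, and the cocoercive operators disappear from the Lyapunov function. All the conclusions of the theorem are obtained, under a weaker condition on the step sizes.
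\end{abstract}

\section{Introduction}

Many primal-dual splitting methods rest on writing a composite inclusion and its dual as a single monotone inclusion in a product space \cite{BAC11}. This approach accommodates parallel sums and Lipschitzian operators \cite{CP12}, cocoercive operators \cite{Vu13,LP17}, and mixtures of Lipschitzian and cocoercive operators \cite{MBG23}. V\~u and V\~u \cite{VV26} recently extended the primal-dual shadow Douglas--Rachford method of Csetnek, Malitsky and Tam \cite[Section~4]{CMT19} to the problem below, and used it to minimize sums of $L$-infimal convolutions.

\begin{problem}\label{p:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be real Hilbert spaces and let $\beta,\beta_0,\mu_1,\ldots,\mu_m\in\left]0,+\infty\right[$. On $\HH$ we are given a vector $z$, a maximally monotone operator $A$, a $\beta$-cocoercive operator $C$, and a monotone $\beta_0$-Lipschitzian operator $Q\colon\HH\to\HH$. On each $\GG_i$ we are given a vector $r_i$, a maximally monotone operator $B_i$, and an operator $D_i$ whose inverse is $\mu_i$-cocoercive. The operators $L_i\colon\HH\to\GG_i$ are linear and bounded, and $B_i\vuo D_i=(B_i^{-1}+D_i^{-1})^{-1}$. Let $\mathcal P$ be the set of all $x\in\HH$ such that
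\begin{equation}\label{e:primal}
z\in(A+C+Q)x+\sum_{i=1}^mL_i^*(B_i\vuo D_i)(L_ix-r_i),
\end{equation}
and let $\mathcal D$ be the set of all $(v_1,\ldots,v_m)\in\GG_1\times\cdots\times\GG_m$ such that, for every $i$,
\begin{equation}\label{e:dual}
-r_i\in-L_i(A+C+Q)^{-1}\Big(z-\sum_{j=1}^mL_j^*v_j\Big)+B_i^{-1}v_i+D_i^{-1}v_i.
\end{equation}
Assuming that $\mathcal P\neq\varnothing$, find a point of $\mathcal P\times\mathcal D$.
\end{problem}

The main result of \cite{VV26}, Theorem~3.2 there, is that the method converges when its step sizes $\tau,\sigma_1,\ldots,\sigma_m$ satisfy
\begin{equation}\label{e:old}
(\forall i)\ \ \sigma_i<\mu_i,\qquad
\frac1{2\tau}-\frac1{4\beta}-\beta_0-\sum_{i=1}^m\sigma_i\|L_i\|^2
\Big(\frac{\sigma_i}{2\mu_i}+\frac{2\mu_i}{\mu_i-\sigma_i}-\frac32\Big)>0.
\end{equation}
We know of no other proof in this generality, and our aim is to give a simpler one. A dual update of the method is a resolvent step followed by a linear correction. The estimates in \cite{VV26} are written in terms of the whole update. We write them in terms of the resolvent step alone, as Latafat and Patrinos \cite{LP17} do in their framework. This step is both the error created by evaluating $D_i^{-1}$ explicitly and the increment of the variable $v_i-\sigma_iL_ix$ in which distances are measured. Hence the error is absorbed directly, at each iteration.

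Section~\ref{s:2} collects the textbook facts that we use. Section~\ref{s:3} contains the algorithm, the theorem and its proof, followed by a comparison with earlier work. Section~\ref{s:4} records the consequence for $L$-infimal convolutions.

\section{Notation and background}\label{s:2}

Our notation is that of \cite{BC17}. In particular, $\gra T$, $\zer T$ and $J_T=(\Id+T)^{-1}$ are the graph, the set of zeros and the resolvent of an operator $T$, and $\weakly$ stands for weak convergence. The index $i$ runs over $\{1,\ldots,m\}$.

\begin{definition}
Let $\mu\in\left]0,+\infty\right[$.
\begin{enumerate}
\item $T\colon\HH\to\HH$ is $\mu$-cocoercive if $\scal{Ty-Tx}{y-x}\geq\mu\|Ty-Tx\|^2$ for all $x,y\in\HH$.
\item $T\colon\HH\to2^{\HH}$ is uniformly monotone at $x\in\dom T$ if, for some increasing $\phi\colon\left[0,+\infty\right[\to[0,+\infty]$ vanishing only at $0$, we have $\scal{v-u}{y-x}\geq\phi(\|y-x\|)$ whenever $u\in Tx$ and $v\in Ty$.
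\end{enumerate}
\end{definition}

Adding $\scal{Ty-Tx}{d}$ to both sides of the inequality in (i) and completing the square, we see that a $\mu$-cocoercive operator satisfies, for all $x,y,d$,
\begin{equation}\label{e:coco}
\scal{Ty-Tx}{y+d-x}\geq\mu\Big\|Ty-Tx+\frac d{2\mu}\Big\|^2-\frac{\|d\|^2}{4\mu}.
\end{equation}
Inverses, translates and finite products of maximally monotone operators are maximally monotone, and resolvents of maximally monotone operators are single-valued and defined everywhere \cite[Chapters~20 and~23]{BC17}. We also need the following.

\begin{lemma}[{\cite[Corollaries 20.28 and 25.5, Proposition 20.38, Lemma 2.47]{BC17}}]\label{l:facts}
Let $T\colon\HH\to2^{\HH}$ be maximally monotone and let $(x_k)_{k\in\NN}$ be a sequence in $\HH$.
\begin{enumerate}
\item\label{f:sum} If $S\colon\HH\to\HH$ is monotone and continuous, then $T+S$ is maximally monotone.
\item\label{f:closed} If $u_k\in Tx_k$, $x_k\weakly x$ and $u_k\to u$, then $u\in Tx$.
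\item\label{f:opial} Let $\varnothing\neq F\subset\HH$. If $(\|x_k-x\|)_{k\in\NN}$ converges for every $x\in F$ and all weak sequential cluster points of $(x_k)_{k\in\NN}$ lie in $F$, then $(x_k)_{k\in\NN}$ converges weakly to a point of $F$.
\end{enumerate}
\end{lemma}

\begin{notation}
Set $\KK=\HH\oplus\GG_1\oplus\cdots\oplus\GG_m$. For $\xx=(x,(v_i)_i)\in\KK$, define
\begin{equation}
\begin{aligned}
\MM\xx&=\Big(-z+Ax+Qx+\sum_iL_i^*v_i\Big)\times\prod_i\big(r_i+B_i^{-1}v_i-L_ix\big),\\
\CC\xx&=\big(Cx,(D_i^{-1}v_i)_i\big),
\end{aligned}
\end{equation}
and set $Z=\zer(\MM+\CC)$. Given $\tau,\sigma_1,\ldots,\sigma_m>0$, set
\begin{equation}\label{e:norm}
\tn{\xx}^2=\frac1{2\tau}\|x\|^2+\sum_i\frac1{2\sigma_i}\|v_i-\sigma_iL_ix\|^2.
\end{equation}
The linear map $\xx\mapsto(x,(v_i-\sigma_iL_ix)_i)$ is bounded with a bounded inverse, so $\tn{\cdot}$ is an equivalent Hilbert norm on $\KK$. The symbol $\scal{\cdot}{\cdot}$ always refers to the usual scalar product.
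\end{notation}

The next reformulation is that of \cite{BAC11,CP12}. We include its proof.

\begin{lemma}\label{l:Z}
$\MM$ and $\MM+\CC$ are maximally monotone, and $\varnothing\neq Z\subset\mathcal P\times\mathcal D$.
\end{lemma}

\begin{proof}
The map $\xx\mapsto(\sum_iL_i^*v_i,(-L_ix)_i)$ is skew. Thus each of the two operators is the sum of $\xx\mapsto(-z+Ax)\times\prod_i(r_i+B_i^{-1}v_i)$ and a continuous monotone map, and Lemma~\ref{l:facts}\ref{f:sum} applies. Next, $(x,(v_i)_i)\in Z$ means that
\[
z-\sum_iL_i^*v_i\in(A+C+Q)x\qquad\text{and}\qquad(\forall i)\ \ L_ix-r_i\in B_i^{-1}v_i+D_i^{-1}v_i.
\]
For a given $x$, such $v_i$ exist if and only if \eqref{e:primal} holds. Eliminating $x$ gives \eqref{e:dual}.
\end{proof}

\section{Algorithm and convergence}\label{s:3}

Here is the method of \cite{VV26}, with a name given to the output of the dual resolvent.

\begin{algorithm}\label{a:1}
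Choose $\tau,\sigma_1,\ldots,\sigma_m>0$, $x_{-1},x_0\in\HH$ and $v_{i,0}\in\GG_i$. For $k\in\NN$, set
\begin{equation}\label{e:algo}
\left\lfloor
\begin{array}{l}
x_{k+1}=J_{\tau A}\big(x_k-\tau(\sum_iL_i^*v_{i,k}+Cx_k+2Qx_k-Qx_{k-1}-z)\big)\\[1mm]
\text{For }i=1,\ldots,m\\
\left\lfloor
\begin{array}{l}
p_{i,k}=J_{\sigma_iB_i^{-1}}\big(v_{i,k}+\sigma_i(L_ix_{k+1}-D_i^{-1}v_{i,k}-r_i)\big)\\[1mm]
v_{i,k+1}=p_{i,k}+\sigma_iL_i(x_{k+1}-x_k).
\end{array}\right.
\end{array}\right.
\end{equation}
\end{algorithm}

The following statement contains \cite[Theorem~3.2]{VV26}.

\begin{theorem}\label{t:main}
In Problem~\ref{p:1} and Algorithm~\ref{a:1}, assume that
\begin{equation}\label{e:new}
(\forall i)\ \ \gamma_i:=\frac1{2\sigma_i}-\frac1{4\mu_i}>0,\qquad
\rho:=\frac1{2\tau}-\frac1{4\beta}-\beta_0-\sum_i\frac{\|L_i\|^2}{4\gamma_i}>0,
\end{equation}
which is the case whenever \eqref{e:old} holds. Then there is a point $(\overline x,(\overline v_i)_i)\in Z\subset\mathcal P\times\mathcal D$ with the following properties.
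\begin{enumerate}
\item\label{t:1} $\sum_k\|x_{k+1}-x_k\|^2<+\infty$ and, for every $i$, $\sum_k\|v_{i,k+1}-v_{i,k}\|^2<+\infty$.
\item\label{t:2} $\sum_k\|Cx_k-C\overline x\|^2<+\infty$ and, for every $i$, $\sum_k\|D_i^{-1}v_{i,k}-D_i^{-1}\overline v_i\|^2<+\infty$.
\item\label{t:3} $x_k\weakly\overline x$.
\item\label{t:4} $(v_{1,k},\ldots,v_{m,k})\weakly(\overline v_1,\ldots,\overline v_m)$.
\item\label{t:5} If $A$ or $C$ is uniformly monotone at $\overline x$, then $x_k\to\overline x$.
\item\label{t:6} If, for some $j$, $B_j^{-1}$ or $D_j^{-1}$ is uniformly monotone at $\overline v_j$, then $v_{j,k}\to\overline v_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{e:old} implies \eqref{e:new} because, if $s=\sigma_i/\mu_i<1$, then $\gamma_i>0$ and
\[
\frac1{4\gamma_i\sigma_i}=\frac1{2-s}<\frac{2-3/2}{1-s}<\frac s2+\frac2{1-s}-\frac32.
\]
Now assume \eqref{e:new}. Set $\xx_k=(x_k,(v_{i,k})_i)$, $\yy_k=(x_{k+1},(p_{i,k})_i)$, and
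\[
a_k=x_{k+1}-x_k,\qquad b_{i,k}=p_{i,k}-v_{i,k},\qquad q_k=Qx_k-Qx_{k-1},
\]
so that $\yy_k-\xx_k=(a_k,(b_{i,k})_i)$. The resolvent steps in \eqref{e:algo} say precisely that
\begin{equation}\label{e:incl}
\uu_k:=\Big(-\frac{a_k}\tau+\sum_iL_i^*b_{i,k}+q_{k+1}-q_k,\ \Big(-\frac{b_{i,k}}{\sigma_i}\Big)_i\Big)\in\MM\yy_k+\CC\xx_k.
\end{equation}
Fix $\xx=(x,(v_i)_i)\in Z$. Since $-\CC\xx\in\MM\xx$, the monotonicity of $\MM$ and \eqref{e:coco} give
\begin{equation}\label{e:mono}
\scal{\uu_k}{\yy_k-\xx}\geq\scal{\CC\xx_k-\CC\xx}{\yy_k-\xx}
\geq e_k-\frac{\|a_k\|^2}{4\beta}-\sum_i\frac{\|b_{i,k}\|^2}{4\mu_i},
\end{equation}
where $e_k=\beta\|Cx_k-Cx+a_k/(2\beta)\|^2+\sum_i\mu_i\|D_i^{-1}v_{i,k}-D_i^{-1}v_i+b_{i,k}/(2\mu_i)\|^2$.

We compute the left-hand side exactly. Set $w_{i,k}=v_{i,k}-v_i-\sigma_iL_i(x_k-x)$. The last line of \eqref{e:algo} gives
\begin{equation}\label{e:key}
w_{i,k+1}-w_{i,k}=b_{i,k},\qquad p_{i,k}-v_i-\sigma_iL_i(x_{k+1}-x)=w_{i,k+1}-\sigma_iL_ia_k.
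\end{equation}
Let $E_k=\tn{\xx_k-\xx}^2-\scal{q_k}{x_k-x}$. Using \eqref{e:key} and $2\scal{y'-y}{y'}=\|y'\|^2-\|y\|^2+\|y'-y\|^2$, we obtain
\begin{align}
\scal{\uu_k}{\yy_k-\xx}
&=\scal{q_{k+1}-q_k-a_k/\tau}{x_{k+1}-x}-\sum_i\frac1{\sigma_i}\scal{b_{i,k}}{w_{i,k+1}-\sigma_iL_ia_k}\notag\\
&=E_k-E_{k+1}-\scal{q_k}{a_k}-\frac{\|a_k\|^2}{2\tau}
-\sum_i\Big(\frac{\|b_{i,k}\|^2}{2\sigma_i}-\scal{b_{i,k}}{L_ia_k}\Big).\label{e:id}
\end{align}
Set $\Gamma_k=E_k+\frac{\beta_0}2\|a_{k-1}\|^2$. Since $\|q_k\|\leq\beta_0\|a_{k-1}\|$,
\begin{equation}\label{e:lip}
(\forall y\in\HH)\quad|\scal{q_k}{y}|\leq\frac{\beta_0}2\big(\|a_{k-1}\|^2+\|y\|^2\big).
\end{equation}
Insert \eqref{e:id} in \eqref{e:mono}, apply \eqref{e:lip} with $y=a_k$, and complete the square:
\begin{align}
\Gamma_k-\Gamma_{k+1}
&\geq e_k+\Big(\frac1{2\tau}-\frac1{4\beta}-\beta_0\Big)\|a_k\|^2+\sum_i\big(\gamma_i\|b_{i,k}\|^2-\scal{b_{i,k}}{L_ia_k}\big)\notag\\
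&\geq e_k+\rho\|a_k\|^2+\sum_i\gamma_i\Big\|b_{i,k}-\frac{L_ia_k}{2\gamma_i}\Big\|^2.\label{e:descent}
\end{align}
As $\beta_0<1/(2\tau)$, \eqref{e:lip} with $y=x_k-x$ gives $\Gamma_k\geq\frac12\tn{\xx_k-\xx}^2$. Hence $(\Gamma_k)$ converges, $(\xx_k)$ is bounded, and the right-hand side of \eqref{e:descent} is summable.

\ref{t:1}\&\ref{t:2}: It follows in turn that $(a_k)$, each $(b_{i,k})_k$, and, by the definition of $e_k$, the sequences $(Cx_k-Cx)_k$ and $(D_i^{-1}v_{i,k}-D_i^{-1}v_i)_k$ are square summable. This proves \ref{t:2} for every point of $Z$. It also proves \ref{t:1}, since $v_{i,k+1}-v_{i,k}=b_{i,k}+\sigma_iL_ia_k$.

\ref{t:3}\&\ref{t:4}: We now know that $q_k$, $\uu_k$ and $\yy_k-\xx_k$ tend to $0$. Thus $\Gamma_k-\tn{\xx_k-\xx}^2\to0$, and $(\tn{\xx_k-\xx})$ converges for every $\xx\in Z$. Since $\CC$ is Lipschitzian, \eqref{e:incl} yields
\begin{equation}\label{e:res}
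\sss_k:=\uu_k+\CC\yy_k-\CC\xx_k\in(\MM+\CC)\yy_k\qquad\text{and}\qquad\sss_k\to0.
\end{equation}
By Lemmas~\ref{l:Z} and~\ref{l:facts}\ref{f:closed}, the weak sequential cluster points of $(\xx_k)$, which are those of $(\yy_k)$, lie in $Z$. Lemma~\ref{l:facts}\ref{f:opial} in $(\KK,\tn{\cdot})$ gives $\xx_k\weakly\overline\xx=(\overline x,(\overline v_i)_i)\in Z$.

\ref{t:5}\&\ref{t:6}: Set $T_0=A+C+Q$ and $T_i=B_i^{-1}+D_i^{-1}$. Subtract $0\in(\MM+\CC)\overline\xx$ from the inclusion in \eqref{e:res} and take the scalar product with $\yy_k-\overline\xx$. The skew terms cancel, leaving
\[
\scal{\sss_k}{\yy_k-\overline\xx}=\scal{\xi_{0,k}-\overline\xi_0}{x_{k+1}-\overline x}+\sum_i\scal{\xi_{i,k}-\overline\xi_i}{p_{i,k}-\overline v_i}
\]
with $\xi_{0,k}\in T_0x_{k+1}$, $\overline\xi_0\in T_0\overline x$, $\xi_{i,k}\in T_ip_{i,k}$ and $\overline\xi_i\in T_i\overline v_i$. The left-hand side tends to $0$ and the terms on the right are nonnegative, so each of them tends to $0$. In \ref{t:5}, $T_0$ is uniformly monotone at $\overline x$, whence $x_{k+1}\to\overline x$. In \ref{t:6}, $T_j$ is uniformly monotone at $\overline v_j$, whence $p_{j,k}\to\overline v_j$ and $v_{j,k}=p_{j,k}-b_{j,k}\to\overline v_j$.
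\end{proof}

\begin{remark}
We compare the argument with earlier work.
\begin{enumerate}
\item Relations \eqref{e:incl}--\eqref{e:descent} replace the estimates \cite[(3.3)--(3.39)]{VV26}. The Lyapunov function used there \cite[(3.34)]{VV26} is our $\Gamma_k$ plus squared norms and scalar products involving $C$ and every $D_i^{-1}$. It depends on perturbed constants $\beta'$ and $\mu_i'$, its decrease is proved with a further parameter $\epsilon$, and its nonnegativity needs a second chain of estimates. None of this is needed here. Moreover, the four cases of strong convergence are read off together from \eqref{e:res}, without returning to the descent estimate.

\item The individual tools are known. The norm \eqref{e:norm} comes from the proof of \cite[Theorem~4]{CMT19}, on bilinear saddle point problems, and is also used in \cite{VV26}. The telescoping of $q_k$ by means of \eqref{e:lip} is due to Malitsky and Tam \cite{MT20}, and is used in \cite{VV26} as well. Inequality \eqref{e:coco} is the usual three-point inequality, see for instance \cite{LP17,MBG23}; we keep its square term, which yields \ref{t:2}.

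\item The closest earlier argument is that of Latafat and Patrinos \cite[Theorem~3.1]{LP17}, who apply monotonicity at the uncorrected point and measure progress by the uncorrected step. When $Q=0$, \eqref{e:algo} has the form of their asymmetric forward-backward-adjoint iteration in the metric \eqref{e:norm}. Their theorem does not cover a nonlinear, non-cocoercive operator $Q$ evaluated explicitly, and we do not invoke it. As noted in \cite[Remark~3.3]{VV26}, the case $m=1$, $Q=0$, $D_1^{-1}=0$ also falls within \cite{DPTT25}.

\item Condition \eqref{e:new} is strictly weaker than \eqref{e:old}. At $\sigma_i=\mu_i/2$, for example, the coefficient of $\sigma_i\|L_i\|^2$ drops from $11/4$ to $2/3$. It also allows every $\sigma_i<2\mu_i$, and this bound cannot be raised. Indeed, take $m=1$, $\HH=\GG_1=\RR$, $L_1=\Id$, $D_1^{-1}=\Id/\mu_1$, let $A^{-1}$, $B_1^{-1}$, $C$ and $Q$ be the zero map, and let $z=r_1=x_0=0\neq v_{1,0}$. Then $x_k=0$ and $v_{1,k}=(1-\sigma_1/\mu_1)^kv_{1,0}$, which diverges if $\sigma_1\geq2\mu_1$.
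\end{enumerate}
\end{remark}

\section{Application to structured minimization}\label{s:4}

The reduction in \cite[Section~4]{VV26} carries the larger step sizes over to $L$-infimal convolutions. We write $\Gamma_0(\HH)$ for the proper lower semicontinuous convex functions on $\HH$, $\prox_f=J_{\partial f}$, and $\sri$ for the strong relative interior. For functions, $\vuo$ is the infimal convolution and $(O\triangleright g)(s)=\inf_{Oy=s}g(y)$.

\begin{problem}\label{p:2}
Let $z$, $r_i$ and $L_i$ be as in Problem~\ref{p:1}, let $f\in\Gamma_0(\HH)$, and let $h\colon\HH\to\RR$ be convex with a $\beta^{-1}$-Lipschitzian gradient. For each $i$, let $O_i\colon\mathcal Y_i\to\GG_i$ and $W_i\colon\mathcal X_i\to\GG_i$ be nonzero bounded linear operators between real Hilbert spaces, let $g_i\in\Gamma_0(\mathcal Y_i)$ satisfy $0\in\sri(\ran O_i^*-\dom g_i^*)$, and let $\ell_i\in\Gamma_0(\mathcal X_i)$ be $\mu_i$-strongly convex. The $O_i$-infimal convolution of $g_i$ and $W_i\triangleright\ell_i$ is
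\[
F_i\colon s\mapsto\inf\{g_i(y)+\ell_i(u)\mid O_iy+W_iu=s\}.
\]
The primal and dual problems are to minimize, respectively,
\begin{gather}
f(x)+h(x)-\scal zx+\sum_iF_i(L_ix-r_i),\label{e:P}\\
(f^*\vuo h^*)\Big(z-\sum_iL_i^*v_i\Big)+\sum_i\big(F_i^*(v_i)+\scal{v_i}{r_i}\big).\label{e:D}
\end{gather}
\end{problem}

\begin{corollary}
In Problem~\ref{p:2}, assume that
\begin{equation}\label{e:ran}
z\in\ran\Big(\partial f+\nabla h+\sum_iL_i^*\big(\partial(O_i\triangleright g_i)\vuo\partial(W_i\triangleright\ell_i)\big)(L_i\cdot-r_i)\Big).
\end{equation}
Let $\tau,\sigma_0,\ldots,\sigma_m>0$ satisfy $\sigma_0<2\beta$ and
\begin{equation}\label{e:step2}
\frac1{2\tau}>\max_i\frac{\|W_i\|^2}{4\mu_i}+\frac{\sigma_0\beta}{2\beta-\sigma_0}\sum_i\|L_i\|^2+\sum_i\frac{\sigma_i}2\|O_i\|^2.
\end{equation}
From arbitrary starting points, and for all $i$, iterate
\begin{equation}\label{e:algo2}
\left\lfloor
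\begin{array}{l}
v_{i,k+1}=v_{i,k}-\tau\big(O_iy_{i,k}-L_ix_k+W_i\nabla\ell_i^*(W_i^*v_{i,k})+r_i\big)\\[1mm]
x_{k+1}=\prox_{\sigma_0f}\big(x_k-\sigma_0(\sum_iL_i^*v_{i,k+1}+\nabla h(x_k)-z)\big)-\sigma_0\sum_iL_i^*(v_{i,k+1}-v_{i,k})\\[1mm]
y_{i,k+1}=\prox_{\sigma_ig_i}(y_{i,k}+\sigma_iO_i^*v_{i,k+1})+\sigma_iO_i^*(v_{i,k+1}-v_{i,k}).
\end{array}\right.
\end{equation}
Then the iterates converge weakly to a point $((\overline v_i)_i,\overline x,(\overline y_i)_i)$ such that $\overline x$ minimizes \eqref{e:P} and $(\overline v_i)_i$ minimizes \eqref{e:D}. If $\partial f$ or $\nabla h$ is uniformly monotone at $\overline x$, then $x_k\to\overline x$. If $\partial g_j$ is uniformly monotone at $\overline y_j$, then $y_{j,k}\to\overline y_j$.
\end{corollary}

\begin{proof}
Consider Problem~\ref{p:1} with primal space $\bigoplus_i\GG_i$, with zero in place of $A$, $Q$ and $z$, with $Cv=(W_i\nabla\ell_i^*(W_i^*v_i)+r_i)_i$, and with the $m+1$ dual blocks $(B^{-1},D^{-1},L,r)$ given by
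\[
\Big(\partial f,\ \nabla h,\ v\mapsto-\sum_iL_i^*v_i,\ -z\Big)\qquad\text{and}\qquad(\partial g_i,\ 0,\ v\mapsto O_i^*v_i,\ 0).
\]
Then \eqref{e:algo} becomes \eqref{e:algo2}. Since $\nabla\ell_i^*$ is $\mu_i$-cocoercive, $C$ is cocoercive with constant $\min_i\mu_i/\|W_i\|^2$, and $\nabla h$ is $\beta$-cocoercive by the Baillon--Haddad theorem \cite[Corollary~18.17]{BC17}. The zero map is Lipschitzian and cocoercive with any positive constants, so \eqref{e:step2} yields \eqref{e:new}. The set $Z$ is described by
\begin{equation}\label{e:kkt}
z-\sum_iL_i^*v_i\in\partial f(x)+\nabla h(x),\quad O_i^*v_i\in\partial g_i(y_i),\quad L_ix-r_i=O_iy_i+W_i\nabla\ell_i^*(W_i^*v_i).
\end{equation}
We have $(O_i\triangleright g_i)^*=g_i^*\circ O_i^*$ and $(W_i\triangleright\ell_i)^*=\ell_i^*\circ W_i^*$, and the qualification condition gives $\partial(g_i^*\circ O_i^*)=O_i\circ\partial g_i^*\circ O_i^*$ \cite[Theorem~16.47]{BC17}. As $v\in\partial\varphi(s)$ implies $s\in\partial\varphi^*(v)$, \eqref{e:ran} provides a solution of \eqref{e:kkt}. Hence Theorem~\ref{t:main} applies. It gives the asserted convergence, to a solution of \eqref{e:kkt}.

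At such a solution, adding the subgradient inequalities for $g_i$ at $y_i$ and for $\ell_i$ at $\nabla\ell_i^*(W_i^*v_i)$ shows that $v_i\in\partial F_i(L_ix-r_i)$. Also $z-\sum_iL_i^*v_i\in\partial(f+h)(x)$, and $f^*\vuo h^*=(f+h)^*$ because $h$ is finite and continuous. By the Fenchel--Young inequality and its equality case, the sum of \eqref{e:P} and \eqref{e:D} is nonnegative everywhere and vanishes at $(x,(v_i)_i)$. So both are minimal there.
\end{proof}

\begin{remark}
This is the counterpart of \cite[Theorem~4.5]{VV26}, whose step size condition implies \eqref{e:step2}. The signs of $r_i$, $\nabla h$ and $z$ in \eqref{e:algo2} are those produced by the reduction, and they differ from the ones displayed there. The conclusion involving $g_j$ is stated here for $(y_{j,k})_k$, since $g_j$ is defined on $\mathcal Y_j$.
\end{remark}

\begin{thebibliography}{10}

\bibitem{BC17}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

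\bibitem{BAC11}
L.~M. Brice\~no-Arias and P.~L. Combettes, A monotone+skew splitting model for composite monotone inclusions in duality, \emph{SIAM J. Optim.} 21 (2011), 1230--1250.

\bibitem{CP12}
P.~L. Combettes and J.-C. Pesquet, Primal-dual splitting algorithm for solving inclusions with mixtures of composite, Lipschitzian, and parallel-sum type monotone operators, \emph{Set-Valued Var. Anal.} 20 (2012), 307--330.

\bibitem{CMT19}
E.~R. Csetnek, Y.~Malitsky and M.~K. Tam, Shadow Douglas--Rachford splitting for monotone inclusions, \emph{Appl. Math. Optim.} 80 (2019), 665--678. Numbering as in arXiv:1903.03393.

\bibitem{DPTT25}
M.~N. Dao, H.~M. Phan, M.~K. Tam and T.~D. Truong, Primal-dual splitting for structured composite monotone inclusions with or without cocoercivity, arXiv:2512.10366.

\bibitem{LP17}
P.~Latafat and P.~Patrinos, Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators, \emph{Comput. Optim. Appl.} 68 (2017), 57--93. Numbering as in arXiv:1602.08729.

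\bibitem{MT20}
Y.~Malitsky and M.~K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020), 1451--1472.

\bibitem{MBG23}
M.~Morin, S.~Banert and P.~Giselsson, Nonlinear forward-backward splitting with momentum correction, arXiv:2112.00481.

\bibitem{Vu13}
B.~C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, \emph{Adv. Comput. Math.} 38 (2013), 667--681.

\bibitem{VV26}
B.~C. V\~u and N.~X. V\~u, An algorithm for solving structured problems involving $L$-infimal convolutions, arXiv:2611.23100.

\end{thebibliography}
\end{document}
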